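# BCE vs. CE with Many Classes: Collapse onto Opposite Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Face recognition and retrieval use far more classes $K$ than feature dimensions $d$. Li, Xiao and Shen (2025) conjectured that in this regime binary cross-entropy (BCE) behaves like cross-entropy (CE), whose normalized minimizers spread uniformly over the sphere. We determine the limiting angular geometry of the global minimizers of their BCE objective, and it is different. Fix $d\ge3$ and let $K\to\infty$, with any weight decay that also acts on the biases and lets the optimal value tend to zero. Then the features concentrate on a circular cone of half-angle $45^\circ$ and the classifiers on the opposite cone. Each classifier becomes orthogonal to the feature of its own class, and the squared norms equidistribute around the axis. We also find the optimal value of both losses up to constant factors, for every bias decay. BCE in dimension $d+1$ matches CE in dimension $d$, and decaying the biases like the weights costs each loss half a dimension. Finally, we solve the case $d\ge K$ exactly. This corrects the collapse theorem of Li et al. and reproduces their measured biases and scores.

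## 1. Introduction

A linear classifier with vectors $w_j\in\mathbb R^d$ and biases $b_j$ gives a feature $h$ the decision scores $s_j=\langle w_j,h\rangle-b_j$, for $j\in[K]$. Write $\ell(t)=\log(1+\exp(-t))$. For a sample of class $k$, the two losses are

$$
\mathcal L_{\rm ce}=\log\Big(1+\sum_{j\ne k}\exp(s_j-s_k)\Big),\qquad
\mathcal L_{\rm bce}=\ell(s_k)+\sum_{j\ne k}\ell(-s_j).
$$

Li, Xiao and Shen (2025) emphasized that CE sees only differences of scores, whereas BCE sees the scores themselves. They argued that the biases therefore shape the features under BCE. Their analysis requires $d\ge K-1$. For $K>d$ they expected BCE to share the known behavior of CE, in particular uniformity on the sphere as $K\to\infty$.

We study two questions about their objective. **Q1.** What geometry does BCE select when $K\gg d$? **Q2.** How many classes can each loss fit, and what do the biases contribute? The contributions are the following.

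1. We prove that, with decayed biases, all BCE minimizers approach a pair of opposite $45^\circ$ cones (Theorem 3.1). No normalization or symmetry is imposed, and the weight decay may vary jointly with $K$.
2. We prove a capacity law for both losses and all bias decays (Theorem 3.2). BCE costs exactly one dimension relative to CE.
3. We determine the minimizers for $d\ge K$ (Theorem 3.3). Features and classifiers can already separate there, and the published measurements show this.

## 2. Related works

### 2.1 CE vs. BCE

Li et al. (2026a, 2026b) extend the comparison to normalized features, again with $d\ge K-1$. The second paper remarks that alignment is lost when the BCE biases are removed.

The closest geometric results concern the sigmoid contrastive loss on unit vectors. When the dimension is at least the number of pairs, Lee, Chang and Sohn (2024) find two oppositely displaced simplices. Theorem 3.3 has the same form. Bangachev et al. (2025) treat more pairs than dimensions. They characterize the zero-loss configurations, construct examples by appending opposite coordinates, and give conditions under which a hyperplane separates the two modalities. These conditions allow many shapes, and Theorem 3.1 identifies the one that weight decay selects.

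Storing a threshold in one extra coordinate is a standard device (see Weller et al., 2025). Theorem 3.2 shows that this coordinate cannot be saved, even with class-wise biases.

### 2.2 Neural collapse

Neural collapse was discovered by Papyan, Han and Donoho (2020). With enough dimensions, the simplex is optimal for CE and several related losses (Zhu et al., 2021; Zhou et al., 2022). For the squared loss, bias decay is known to shift the simplex (see Massion et al., 2026).

For many classes, Lu and Steinerberger (2022) prove asymptotic uniformity for CE on unit vectors, and Liu et al. (2023) propose uniformity as a general principle. Jiang et al. (2024) characterize the zero-temperature limit on the sphere, and Alcala et al. (2026) study $d+2\le K\le2d$. None of these results determines the minimizers of BCE with weight decay.

## 3. Main results

### 3.1 Preliminary

We use the unconstrained feature model of Li et al. (2025), with $n$ samples in each of $K\ge2$ classes:

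$$
f=\frac1{nK}\sum_{k,i}\mathcal L\big(Wh_i^{(k)}-b\big)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2 .
$$

Here $\lambda_W,\lambda_H>0$ and $\lambda_b\in[0,\infty]$, where $\lambda_b=\infty$ means $b=0$.

For fixed $(W,b)$, all features of class $k$ minimize the same strictly convex function. At a minimizer they therefore equal a single vector $h_k$. Put

$$\lambda=\sqrt{n\lambda_W\lambda_H},\qquad \mu=K\lambda,\qquad \nu=K\lambda_b .$$

Multiply each $w_k$ by $(\lambda_W/n\lambda_H)^{1/4}$ and divide each $h_k$ by the same number. This preserves scores and directions. With $\mathcal L_k$ the loss of $h_k$, it gives

$$
Kf=\sum_k\Big[\mathcal L_k+\frac\mu2\big(\|w_k\|^2+\|h_k\|^2\big)+\frac\nu2b_k^2\Big].\tag{1}
$$

We use this normalization throughout. When $\varphi=\min f$ is less than $1$, define

$$
\gamma=\log\frac1\varphi,\qquad P=\frac{\varphi}{\mu\gamma},\qquad Q=1+\frac1\gamma\sqrt{\frac\varphi\nu}.
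$$

Thus $\gamma$ is the scale of the margins. The numbers $P$ and $Q-1$ are the budgets for squared norms and for biases, in units of $\gamma$.

### 3.2 The geometry of BCE with many classes

Fix a unit vector $e$, and let $S$ be the sphere of radius $1/\sqrt2$ in $e^\perp$. For $\omega\in S$ put

$$U(\omega)=\omega+e/\sqrt2,\qquad V(\omega)=\omega-e/\sqrt2 .$$

These are orthogonal unit vectors on the $45^\circ$ cones around $e$ and $-e$.

**Theorem 3.1.** *Fix $d\ge3$ and $\kappa>0$. Let $K\to\infty$, and let $n,\lambda_W,\lambda_H,\lambda_b$ depend on $K$ in any way such that*

$$\lambda_b\ge\kappa\lambda\qquad\text{and}\qquad\min f_{\rm bce}\to0 .$$

*For each $K$ take any global minimizer. Let $u_k=h_k/\|h_k\|$ and $v_k=w_k/\|w_k\|$, giving zero vectors arbitrary directions. After a suitable rotation of each minimizer, the following hold.*

*(i) The directions concentrate on the two cones:*

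$$\frac1K\sum_k\min_{\omega\in S}\Big(\|u_k-U(\omega)\|^2+\|v_k-V(\omega)\|^2\Big)\to0 .$$

*(ii) The probability measure giving $(u_k,v_k)$ mass proportional to $\|w_k\|^2+\|h_k\|^2$ converges weakly to the law of $(U(\omega),V(\omega))$, with $\omega$ uniform on $S$.*

*(iii) If also $Q\to1$, then (ii) holds with equal masses.*

**Proof.** See Supplement B. ∎

The condition $\min f_{\rm bce}\to0$ expresses the terminal phase of training. It holds whenever $\lambda K^{1+2/(d-2)}\to0$, and Theorem 3.2 gives the exact range when $\lambda_b=\lambda$. The condition in (iii) holds without biases, and also when $\lambda\to0$ sufficiently fast.

**A geometric comparison for CE and BCE.** By (i), the mean of $|\cos\angle(w_k,h_k)|$ tends to $0$. The feature directions approach a set of dimension $d-2$ inside an open hemisphere, so they are not uniform on the sphere. The proof also shows that the mean feature and the mean classifier have the same order as the root mean square norm.

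In contrast, every CE minimizer has $\sum_kw_k=0$, because a common shift of the classifiers does not change CE. For BCE with $\lambda_b=0$ we have $\sum_kh_k=0$, because the biases absorb a common shift of the features.

**Outline of the proof.** The sign constraints of BCE push the features to the boundary of some convex cone, and the classifiers to the boundary of its polar. A small patch of classes can be moved onto the circular cone by a linear map that preserves all scores within the patch. An isoperimetric inequality shows that the circular $45^\circ$ cone has strictly more room for patches than any other cone. Spare room can be traded for smaller norms, so no other cone is optimal.

### 3.3 The capacity of BCE and CE

Let $D=d$ for CE and $D=d-1$ for BCE. The symbol $\asymp$ hides positive constants that depend only on $d$.

**Theorem 3.2.** *Let $D\ge2$. There is $\varphi_0(d)>0$ such that, for either loss and all parameters with $\varphi\le\varphi_0$,*

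$$K\asymp P^{(D-1)/2}\min(P,Q)^{1/2}.\tag{2}$$

*For equal hyperparameters, $\min f_{\rm bce}$ in dimension $d+1$ and $\min f_{\rm ce}$ in dimension $d$ agree up to constant factors whenever both are sufficiently small.*

*In the following cases, with $d$ fixed, $\min f\to0$ if and only if $\lambda K^{1+2/\delta}\to0$.*

| $\delta$ | $\lambda_b=0$ | $\lambda_b=\lambda$ | no bias |
|---|---|---|---|
| CE | $d$ | $d-\frac12$ | $d-1$ |
| BCE | $d-1$ | $d-\frac32$ | $d-2$ |

**Proof.** See Supplement A. ∎

### 3.4 The classifier bias when $d\ge K$

Put $t_+=\log\big(\frac1{(K-2)\lambda}-1\big)$ and $t_-=\log\big(\frac1{2\lambda}-1\big)$.

**Theorem 3.3.** *Let $d\ge K\ge3$, $K\lambda<1$ and $0<\lambda_b<\infty$. Every BCE minimizer has the form*

$$h_k=x_k+re,\qquad w_k=x_k-re,\qquad b_k=b^\star,$$

*where the $x_k$ form a centered regular simplex, $e$ is a unit vector orthogonal to it, and $r\ge0$. We have $r>0$ if and only if*

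$$K\lambda/\lambda_b<(K-1)t_--t_+ .\tag{3}$$

*In that case, for $j\ne k$,*

$$b^\star=\lambda/\lambda_b,\qquad\langle w_k,h_k\rangle=b^\star+t_+,\qquad\langle w_j,h_k\rangle=b^\star-t_- .\tag{4}$$

**Proof.** See Supplement C. ∎

Theorem 3.2 of Li et al. (2025) asserts $r=0$ for all parameters. However, (3) holds for $K=10$, $n=1$ and all three decays equal to $5\times10^{-4}$. Their proof uses the inequality $\langle x,y\rangle\ge-\frac c2\|x\|^2-\frac1{2c}\|y\|^2$, which needs $c>0$, and later substitutes a negative constant ($c_4$ there). Within-class collapse, and the simplex structure after centering, remain true when $d\ge K$.

## 4. Comparison with published experiments

We ran no new experiments. The table compares (4) with the ResNet18 runs with AdamW in the supplement of Li et al. (2025). As they do, we take $n=128/K$ and $\lambda_W=\lambda_H=5\times10^{-4}$. No parameter is fitted. Each entry is *predicted / reported*.

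| Data | $\lambda_b$ | bias | $\langle w_k,h_k\rangle$ | $\langle w_j,h_k\rangle$ |
|---|---|---|---|---|
| MNIST | 0.5 | 0.0036 / 0.0036 | 4.2359 / 4.2399 | −5.6259 / −5.6315 |
| MNIST | 0.05 | 0.0358 / 0.0358 | 4.2681 / 4.2698 | −5.5937 / −5.5977 |
| MNIST | 0.005 | 0.3578 / 0.3577 | 4.5901 / 4.5928 | −5.2717 / −5.2753 |
| MNIST | 0.0005 | 3.5777 / 3.5514 | 7.8100 / 7.7870 | −2.0517 / −2.0822 |
| CIFAR100 | 0.0005 | 1.1314 / 1.1317 | 3.9668 / 4.0202 | −5.6518 / −5.6834 |

A centered simplex would give $\langle w_j,h_k\rangle=-\langle w_k,h_k\rangle/(K-1)$, which every row contradicts. Their SGD runs agree with (4) for large $\lambda_b$. For small $\lambda_b$ those runs still depend on the initial bias.

## 5. Discussion

**Growing dimension.** Theorem 3.1 fixes $d$ and gives no rate, and the constants in Theorem 3.2 depend on $d$. We do not determine the geometry when $d$ grows but remains below $K$.

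**Weights and free biases.** When $Q\not\to1$, we prove equidistribution only with the weights in Theorem 3.1(ii). When $\lambda_b=0$, we obtain the capacity but not the limiting shape.

**Trained networks.** The results concern global minimizers with unconstrained features and balanced classes. They do not compare test accuracy.

## 6. Conclusions

With many classes, CE and BCE have different optimal representations. When the biases are decayed, BCE devotes one feature direction to keeping the negative scores below zero. Features and classifiers then lie on opposite $45^\circ$ cones. For every bias decay, the capacity of BCE is that of CE in one dimension fewer.

---

# Supplementary Material

Constants $C$ depend only on $d$, and constants $C_M$ may also depend on $M$. Call the $k$th summand of (1) the *cost* $c_k$ of class $k$, and put

$$q_k=\tfrac\mu2\big(\|w_k\|^2+\|h_k\|^2\big),\qquad R^2=\varphi/\mu=\gamma P,\qquad B=\sqrt{\varphi/\nu}=\gamma(Q-1).$$

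With $\mu$ and $\nu$ fixed, deleting classes never raises the cost of those that remain. At a minimizer the average cost is $\varphi$.

The *margins* of $h_k$ are $s_k$ and $-s_j$ for BCE, and $s_k-s_j$ for CE, where $j\ne k$. Every margin $t$ satisfies $\ell(t)\le\mathcal L_k$. If $c_k\le M\varphi$ and $\varphi$ is small in terms of $M$, then $\exp(-t)\le2M\varphi\le\sqrt\varphi$. Hence

$$\|w_k\|,\|h_k\|\le\sqrt{2M}R,\qquad|b_k|\le\sqrt{2M}B,\qquad\text{all margins of }h_k\text{ are at least }\gamma/2.\tag{5}$$

A *$(p,\beta)$-code* is a finite family $(w_k,h_k,b_k)$ whose BCE margins are all at least $1$, with $\max\|w_k\|\cdot\max\|h_k\|\le p$ and $|b_k|\le\beta$. A code with two or more members has $p\ge1$, because

$$\langle w_k,h_k-h_j\rangle\ge2\qquad(j\ne k).\tag{6}$$

## A. Proof of Theorem 3.2

Let $m=D-1$. We use Lemmas A.1 and A.2, which are proved below.

**Upper bound on $K$.** More than $2K/3$ classes, hence at least two, have $c_k\le3\varphi$. Keep only these.

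For BCE, multiply $w_k$ and $b_k$ by $2/\gamma$. By (5), this gives a $(CP,C(Q-1))$-code in $\mathbb R^{m+2}$.

For CE, rescale so that the margins are at least $2$ and $\|w_k\|,\|h_k\|\le\sqrt p$, where $p=24P$. The margin inequalities give $p\ge1$ and $|b_j-b_k|\le2p$. After subtracting a common constant if necessary, $|b_k|\le\min(2p,C(Q-1))$. Put $\tau_k=\langle w_k,h_k\rangle-b_k-1$, so that $|\tau_k|\le4p$. Append the coordinate $\tau_k/\sqrt p$ to $h_k$ and $-\sqrt p$ to $w_k$. This again gives a $(CP,C(Q-1))$-code in $\mathbb R^{m+2}$.

In both cases $P\ge1/C$, and Lemma A.1 yields $K\le CP^{m/2}\min(P,Q)^{1/2}$.

**Lower bound on $K$.** For a small constant $\varepsilon$, put

$$L=\lfloor\sqrt{\varepsilon P}\rfloor,\qquad T=\min\big(L,\,1+\lfloor\sqrt{\varepsilon(Q-1)}\rfloor\big).$$

If $L=0$, the right side of (2) is bounded and we are done. Otherwise, suppose $K\le L^mT$. Lemma A.2 with $g=2\gamma$ then gives

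$$\varphi\le C(\varphi^2+\varepsilon\varphi+\varepsilon^2\varphi),$$

which is false for small $\varepsilon$ and $\varphi_0$. Hence $K>L^mT\ge C^{-1}P^{m/2}\min(P,Q)^{1/2}$, proving (2).

**Consequences.** As functions of $\varphi\in(0,1)$, both $P/\varphi$ and $Q$ are nondecreasing. So (2) determines $\varphi$ up to a constant factor from $D,K,\mu,\nu$. This gives the comparison of the two losses.

In the three columns of the table, $\min(P,Q)$ is at most $P$, $C\sqrt P$ and $1$, respectively. If $\varphi\to0$, then $K\le CP^{\delta/2}$ and $\mu P\to0$, so $\mu K^{2/\delta}\to0$.

Conversely, suppose $\mu K^{2/\delta}\to0$. Apply Lemma A.2 with $L=\lceil K^{1/\delta}\rceil$ and with $T=L$, $\lceil\sqrt L\rceil$ or $1$, respectively. Letting $g\to\infty$ slowly gives $\varphi\to0$. ∎

**Lemma A.1.** *For $m\ge1$, a $(p,\beta)$-code in $\mathbb R^{m+2}$ has at most $C(1+p)^{m/2}(1+\min(p,\beta))^{1/2}$ members.*

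**Proof.** Assume there are at least two members. Write $u_k$ and $v_k$ for the directions of $h_k$ and $w_k$.

*Step 1: arbitrary biases.* We use the parallel-body argument of Dudley (1974) and Bronshtein and Ivanov (1975). Rescale so that $\|h_k\|\le1$ and $\|w_k\|\le p$. Let $\mathcal B$ be the sum of $\operatorname{conv}\{h_j\}$ and the unit ball. By (6), the point $h_k+v_k$ maximizes $\langle v_k,\cdot\rangle$ on $\mathcal B$, so it lies on $\partial\mathcal B$. Moreover,

$$\|(h_j+v_j)-(h_k+v_k)\|^2\ge4\langle h_j-h_k,v_j-v_k\rangle\ge16/p .$$

The nearest-point map from the sphere of radius $2$ onto $\partial\mathcal B$ is surjective and $1$-Lipschitz. Taking preimages gives a $4/\sqrt p$-separated set on that sphere. So there are at most $C(1+p)^{(m+1)/2}$ members. This proves the lemma when $p\le\beta_1:=1+\beta$.

*Step 2: members of large norm.* Let $p\ge\beta_1$ and $\eta=\sqrt{\beta_1/p}$. Rescale so that $\|w_k\|,\|h_k\|\le\sqrt p$. Call a member *large* if both norms exceed $\sqrt p/16$. For large members put $\zeta_{jk}=\langle v_j,u_k\rangle$ and $z_k=u_k+v_k$. Then $\zeta_{kk}\ge-256\eta^2$, and $\zeta_{jk}\le256\eta^2$ for $j\ne k$.

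Let $j\ne k$ and $r=\|z_j-z_k\|$. We have

$$r^2/4\ge\langle u_j-u_k,v_j-v_k\rangle=\zeta_{jj}+\zeta_{kk}-\zeta_{jk}-\zeta_{kj}.$$

Each of the four signed terms is at least $-256\eta^2$. Expanding $r^2$ as well, we get

$$|\zeta_{kk}|,\ |\zeta_{jk}|,\ \|u_j-u_k\|^2,\ \|v_j-v_k\|^2\ \le\ C(r^2+\eta^2).\tag{7}$$

Now $\langle z_j-z_k,u_k\rangle=-\frac12\|u_j-u_k\|^2+\zeta_{jk}-\zeta_{kk}$, and there is a similar identity for $v_k$. Therefore

$$|\langle z_j-z_k,u_k\rangle|+|\langle z_j-z_k,v_k\rangle|\le C(r^2+\eta^2).\tag{8}$$

Take a maximal $\eta$-separated subset $\mathcal Y$ of the $z_k$. We claim that $|\mathcal Y|\le C\eta^{-m}$. Fix a small constant $r_0$. The claim is clear if $\eta\ge r_0$. Otherwise, cut the ball of radius $2$ into boundedly many pieces of diameter at most $r_0$. In a piece containing at least two points of $\mathcal Y$, fix one of them, $z_i$. By (7) and (8), $|\langle u_i,v_i\rangle|\le Cr_0^2$, and any two points of $\mathcal Y$ in the piece satisfy

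$$|\langle z_j-z_k,u_i\rangle|+|\langle z_j-z_k,v_i\rangle|\le Cr_0\|z_j-z_k\|.$$

For small $r_0$, their projections to the $m$-dimensional space $\{u_i,v_i\}^\perp$ are thus $\eta/2$-separated. This proves the claim.

Assign each large member to a point of $\mathcal Y$ within distance $\eta$. In a cluster with at least two members, (7) gives $|\langle w_j,h_k\rangle|\le C\beta_1$ for all $j,k$. Among the features of the cluster, choose a basis of their span with maximal volume. By Cramer's rule, all features of the cluster have coordinates in $[-1,1]$. The functionals $\langle w_j,\cdot\rangle$ have dual coordinates of size at most $C\beta_1$.

In these coordinates the cluster is a $(C\beta_1,\infty)$-code. By Step 1 it has at most $C\beta_1^{(m+1)/2}$ members. Hence there are at most $Cp^{m/2}\beta_1^{1/2}$ large members.

*Step 3: induction on scale.* Let $N(p)$ be the largest size of a $(p,\beta)$-code. The members that are not large form two $(p/16,\beta)$-codes. So, for $p\ge\beta_1$,

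$$N(p)\le Cp^{m/2}\beta_1^{1/2}+2N(p/16).$$

Step 1 gives $N(p)\le Cp^{m/2}\beta_1^{1/2}$ on $[\beta_1/16,\beta_1]$. Since $2\cdot16^{-m/2}\le\frac12$, induction extends this bound to all $p\ge\beta_1$. ∎

**Lemma A.2.** *Let $1\le T\le L$ be integers and let $g\ge1$. There are $L^mT$ classes, in $\mathbb R^{m+2}$ for BCE and in $\mathbb R^{m+1}$ for CE, with*

$$\mathcal L_k\le C\exp(-g),\qquad\|w_k\|^2,\|h_k\|^2\le CgL^2,\qquad|b_k|\le16g(T-1)^2 .$$

**Proof.** Index the classes by $(x,i)\in\{1,\dots,L\}^m\times\{0,\dots,T-1\}$. With $\theta_i=2T/(T+i)\in(1,2]$, put

$$
h_{x,i}=\theta_i\Big(x,\ \frac{1-2\|x\|^2-2i^2}L,\ L\Big),\qquad
w_{x,i}=\Big(4x,\ L,\ -\frac{2\|x\|^2+2i^2+4Ti}L\Big),\qquad b_{x,i}=-8Ti .
$$

Since $8Tj=4j(T+i)\theta_i$,

$$\langle w_{y,j},h_{x,i}\rangle-b_{y,j}=\theta_i\big(1-2\|x-y\|^2-2(i-j)^2\big).$$

Multiply $w$ and $h$ by $\sqrt g$, and $b$ by $g$. The norm and bias bounds are immediate. The BCE loss is at most

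$$\sum_{\xi\in\mathbb Z^{m+1}}\exp\big(-g\,\big|1-2\|\xi\|^2\big|\big)\le C\exp(-g).$$

The CE loss obeys the same bound. Coordinate $m+1$ is equal in all classifiers, so deleting it leaves CE unchanged. ∎

## B. Proof of Theorem 3.1

Let $m=d-2$. Besides Rademacher's theorem, the area formula and the Lebesgue–Besicovitch differentiation theorem, we use three known facts.

- **Moreau decomposition.** Let $\mathcal C$ be a closed convex cone, with polar $\mathcal C^\circ=\{v:\langle v,u\rangle\le0\text{ for all }u\in\mathcal C\}$. Every $z$ is uniquely $u(z)+v(z)$ with $u\in\mathcal C$, $v\in\mathcal C^\circ$ and $u\perp v$. The maps $u$ and $v$ are $1$-Lipschitz, and they are the gradients of $\frac12\|u\|^2$ and $\frac12\|v\|^2$.
- **Centered sections** (Gao, Hug and Schneider, 2003; see Besau and Werner, 2024, Theorem 2.2). If $\mathcal C$ and $\mathcal C^\circ$ have interior points, then $\mathcal C$ is the cone over $e+L$ for some unit vector $e$ and some convex body $L\subset e^\perp$ with centroid $0$.
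- **Blaschke–Santaló inequality.** If a convex body $L$ has centroid $0$ and polar body $L^\circ$, then $|L|\,|L^\circ|$ is at most the squared volume of the unit ball.

We first derive the theorem from Lemmas B.1–B.3, and then prove the lemmas.

**Step 1: scales.** By (2), $K\le CP^{(m+1)/2}$, so $P\to\infty$. Also $B\le R/\sqrt\kappa$, and hence $Q=o(P)$. Thus

$$B=o(R^2),\qquad\log(K/\varphi)=o(R^2),\qquad K\asymp P^{m/2}Q^{1/2}.\tag{9}$$

**Step 2: the limiting cone.** Draw $k$ uniformly from $[K]$. By Markov's inequality and (5), the laws of $(h_k/R,w_k/R,c_k/\varphi)$ are tight. Pass to a subsequence on which they converge to the law of some $(h,w,c)$. Then

$$\mathbb Ec\le1,\qquad c\ge q:=\tfrac12\big(\|h\|^2+\|w\|^2\big).$$

After rescaling, the classes with $c_k\le M\varphi$ and $\|h_k\|\le\varepsilon R$ form a $(C_M\varepsilon P,C_M(Q-1))$-code. By Lemma A.1 and (9), their fraction is at most $C_M\varepsilon^{m/2}+o(1)$. So $h\ne0$ almost surely, and likewise $w\ne0$.

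Let $(h,w,c)$ and $(h',w',c')$ be points of the support, possibly equal. Every neighborhood of either point contains a positive fraction of the classes for large $K$. We can therefore approximate the two points by distinct classes. By (5) and $B=o(R^2)$,

$$\langle w',h\rangle\le0\le\langle w,h\rangle .$$

Let $\mathcal C$ be the closed convex cone generated by the support of $h$. Then almost surely $w\in\mathcal C^\circ$ and $w\perp h$.

Following Minty (1962), we parametrize pairs by their sums. Put

$$\Sigma=\{z:\|u(z)\|=\|v(z)\|=1\}.$$

The gradients $u,v$ are orthonormal on $\Sigma$. So $\Sigma$ is a compact $C^1$ manifold of dimension $m$, with tangent space $\{u(z),v(z)\}^\perp$. Let $\sigma$ be its surface measure. The random point $z=h/\|h\|+w/\|w\|$ lies in $\Sigma$, and $u(z),v(z)$ are the directions of $h,w$.

Write the law of $z$ as $\pi=p\sigma+\pi_s$, with $\pi_s\perp\sigma$. Let $c(z)$ and $q(z)>0$ be the conditional expectations of $c$ and $q$.

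**Step 3: area per class.** For $\sigma$-almost every $z$, the map $u$ is differentiable along $\Sigma$. By Lemma B.1, its derivative is a symmetric operator $A$ on the tangent space with $0\preceq A\preceq I$. Put

$$J(z)=\sqrt{\det A\,\det(I-A)} .$$

Define $a=J/(|S|p)$ almost everywhere for $p\sigma$, and $a=0$ almost everywhere for $\pi_s$. Here $|S|$ is the area of $S$. Lemma B.2 gives

$$\mathbb Ea=\frac1{|S|}\int_{\{p>0\}}J\,d\sigma\le1.\tag{10}$$

**Step 4: optimality.** The mean of an integrable planar random vector lies in the convex hull of any set that carries it. So Lemma B.3 implies that, for bounded measurable $\tau$ and $t=\exp(s\tau(z))$, the numbers

$$\mathbb E[t^ma]\qquad\text{and}\qquad\mathbb E[c+(t^{-2}-1)q]\tag{11}$$

are never both less than $1$.

Taking $\tau=1$ and small $s>0$ shows that $\mathbb Ea=1$. Taking small $s<0$ then shows that $\mathbb Ec=1$.

Suppose the probability densities $a(z)$ and $q(z)/\mathbb Eq$ with respect to $\pi$ differ. Let $\tau$ be the indicator of $\{q(z)/\mathbb Eq>a(z)\}$ minus a constant, chosen so that $\mathbb E[a\tau]<0<\mathbb E[q\tau]$. At $s=0$, both numbers in (11) equal $1$ and have negative derivative. This is a contradiction. Hence

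$$q(z)=a(z)\,\mathbb Eq\qquad\pi\text{-almost everywhere.}$$

Equality in (10) forces $\int J\,d\sigma=|S|$ and $a\pi=J\sigma/|S|$. By Lemma B.2, $\mathcal C$ is the circular $45^\circ$ cone around some axis $e$. Then

$$\Sigma=\{2\omega:\omega\in S\},\qquad u(2\omega)=U(\omega),\qquad v(2\omega)=V(\omega),$$

and $J$ is constant. So $q\pi/\mathbb Eq$ is uniform on $\Sigma$.

**Step 5: conclusion.** Along the subsequence, (i) follows from weak convergence. Since $\mathbb Ec=1=\mathbb E[c_k/\varphi]$, the variables $c_k/\varphi$ are uniformly integrable. So are the smaller variables $q_k/\varphi$, and this gives (ii). Also, the means of $\langle h_k,e\rangle/R$ and $-\langle w_k,e\rangle/R$ have positive limits, as stated in Section 3.2.

If $Q\to1$, Lemma B.3 also holds with $q$ in place of $c$. The argument of Step 4 gives $\mathbb Eq=1$, so $q(z)=a(z)$. Applying the lemma to a single point with $t=1$ gives $a\ge1$. Since $\mathbb Ea=1$, we get $a=1$, and $\pi$ itself is uniform. This is (iii).

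Every subsequence has a further subsequence on which these conclusions hold for some axis. Measure the errors in (ii) and (iii) in the bounded Lipschitz metric. For each $K$, choose the axis that minimizes the sum of the applicable errors. Then the whole sequence converges. ∎

### Local structure

Fix $z_0\in\Sigma$. Let $u_0=u(z_0)$, $v_0=v(z_0)$ and $T=\{u_0,v_0\}^\perp$. Near $z_0$, use the chart $\xi=\operatorname{proj}_T(z-z_0)$ and write

$$u(z)=\alpha(u_0+x-Xv_0),\qquad v(z)=\beta(v_0+y-Yu_0),\qquad x,y\in T.\tag{12}$$

**Lemma B.1.** *We have $x,y=O(\|\xi\|)$, and $X$, $Y$, $\alpha-1$, $\beta-1$ are $O(\|\xi\|^2)$. If $u$ is differentiable along $\Sigma$ at $z_0$, there is a symmetric operator $0\preceq A\preceq I$ on $T$ such that*

$$x=A\xi+o(\|\xi\|),\qquad y=(I-A)\xi+o(\|\xi\|),$$

*and both $X$ and $Y$ equal $\frac12\langle A\xi,(I-A)\xi\rangle+o(\|\xi\|^2)$. In particular, $du=A$ and $dv=I-A$.*

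**Proof.** The maps $x,y$ are Lipschitz and vanish at $0$. Use primes for a second point $z'$. The inequality $\langle u(z),v(z')\rangle\le0$ reads

$$\langle x,y'\rangle\le X+Y',$$

with equality for $z=z'$. Taking one of the points to be $z_0$ gives $X,Y\ge0$. Since $X+Y=\langle x,y\rangle$ and $u,v$ are unit vectors, the first assertions follow. Eliminating $Y'$, and then exchanging the points, gives

$$\langle y',x-x'\rangle\le X-X'\le\langle y,x-x'\rangle.\tag{13}$$

In the differentiable case, let $A$ be the derivative of $x$ at $0$. Since $\alpha x+\beta y=\xi$, the derivative of $y$ is $I-A$. By (13), the functions $\rho^{-2}X(\rho\xi)$ are uniformly Lipschitz on bounded sets. Every subsequential limit $X_0$ as $\rho\to0$ satisfies

$$\langle(I-A)\xi',A(\xi-\xi')\rangle\le X_0(\xi)-X_0(\xi')\le\langle(I-A)\xi,A(\xi-\xi')\rangle .$$

Thus $X_0$ is convex, with gradient $A^\top(I-A)\xi$. So $A^\top(I-A)$ is symmetric and positive semidefinite. It follows that $A$ is symmetric with $0\preceq A\preceq I$. The limit $X_0=\frac12\langle A\xi,(I-A)\xi\rangle$ is unique, which gives the expansion of $X$. That of $Y=\langle x,y\rangle-X$ follows. ∎

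### The isoperimetric inequality

For a smooth cone, $\int J\,d\sigma$ is the integral of the square root of the Gauss–Kronecker curvature of its spherical section. This is one of the $L_p$-floating areas of Besau and Werner (2024). The proof below adapts the usual derivation of the affine isoperimetric inequalities of Lutwak (1996).

**Lemma B.2.** *We have $\int_\Sigma J\,d\sigma\le|S|$. Equality forces $\mathcal C$ to be a circular cone of half-angle $45^\circ$.*

**Proof.** Suppose first that $\mathcal C\subset e^\perp$ for some unit vector $e$. Where $\det A\ne0$, we have $T=AT\subset e^\perp$. Since also $u\perp e$, this forces $v=\pm e$. A Lipschitz map has zero derivative almost everywhere on a level set, so $I-A=0$ almost everywhere there. Thus $J=0$ almost everywhere. The same holds if $\mathcal C^\circ$ lies in a hyperplane.

Otherwise, write $\mathcal C$ as the cone over $e+L$ with $L$ centered. Then $\mathcal C^\circ$ is the cone over $-e+L^\circ$. Put $s_1=\langle u,e\rangle>0$ and $s_2=-\langle v,e\rangle>0$. Since $u,v$ are orthonormal, $s_1^2+s_2^2\le1$, and so $s_1s_2\le\frac12$.

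The Lipschitz map $\Phi=u/s_1-e$ sends $\Sigma$ onto $\partial L$. Almost every point of $\partial L$ has a unique outer normal, and hence a unique preimage. In an orthonormal tangent frame,

$$|\det\nolimits_{e^\perp}(\Phi,\partial_1\Phi,\dots,\partial_m\Phi)|
=s_1^{-m-1}|\det(e,u,\partial_1u,\dots,\partial_mu)|
=s_1^{-m-1}s_2\det A .$$

The integral over $\partial L$ of the inner product of position and unit normal is $(m+1)|L|$. The area formula, applied to $\Phi$ and similarly to $v/s_2+e$, therefore gives

$$(m+1)|L|=\int\frac{s_2\det A}{s_1^{m+1}}\,d\sigma,\qquad(m+1)|L^\circ|=\int\frac{s_1\det(I-A)}{s_2^{m+1}}\,d\sigma.\tag{14}$$

By the Cauchy–Schwarz and Blaschke–Santaló inequalities,

$$2^{m/2}\int J\,d\sigma\le\int(s_1s_2)^{-m/2}J\,d\sigma\le(m+1)\sqrt{|L|\,|L^\circ|}\le2^{m/2}|S| .$$

If equality holds, the integrands in (14) are proportional. So $J>0$ almost everywhere on $\{\det A>0\}$. Equality in the first step then gives $s_1=s_2=1/\sqrt2$ there, so $\|\Phi\|=1$. Hence almost every point of $\partial L$ has norm $1$, and $L$ is the unit ball. ∎

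### Moving patches of classes

The last lemma uses a blow-up argument in the spirit of Fonseca and Müller (1992).

**Lemma B.3.** *There is a set $\Sigma_0$ of full $\pi$-measure such that no convex combination of the points*

$$\big(t^ma(z),\ c(z)+(t^{-2}-1)q(z)\big),\qquad z\in\Sigma_0,\ t>0,$$

*has both coordinates less than $1$. If $Q\to1$, the same holds with $q(z)$ in place of $c(z)$.*

**Proof.** *Step 1: patches.* We define $\Sigma_0$ and compact patches $E_\rho$ around its points $z_0$.

For $p\sigma$-almost every $z_0$, we have $p(z_0)>0$ and $u$ is differentiable. Let $E_\rho$ be given by $\xi\in[-\rho,\rho]^m$ in an orthonormal eigenbasis of $A$. By Lebesgue differentiation, $\pi(E_\rho)\sim p(z_0)(2\rho)^m$ at almost all these points. Call such points *regular*.

For $\pi_s$-almost every $z_0$, the closed balls $E_\rho=\{z\in\Sigma:\|z-z_0\|\le\rho\}$ satisfy $\pi(E_\rho)/\rho^m\to\infty$. Call such points *singular*.

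At almost every point of either kind, the $\pi$-averages of $c$ and $q$ over $E_\rho$ tend to $c(z_0)$ and $q(z_0)$. Let $\Sigma_0$ consist of the points where this holds.

*Step 2: moving one patch.* Fix $z_0\in\Sigma_0$, a number $t>0$ and a positive definite operator $\Lambda$ on $T$. Take a *site* $\omega\in S$ and a linear isometry $O:T\to T_\omega S$. Write $U=U(\omega)$ and $V=V(\omega)$. Define an invertible linear map $G$ by

$$Gu_0=U/t,\qquad Gv_0=tV,\qquad G|_T=O\Lambda .$$

Applying $G$ to features and $G^{-\top}$ to classifiers preserves their inner products. We call the image of the patch a *copy*. By (12),

$$\frac t\alpha Gu=U+\tilde x-t^2XV,\qquad\frac t\beta G^{-\top}v=V+\tilde y-t^2YU,\tag{15}$$

where $\tilde x=tO\Lambda x$ and $\tilde y=tO\Lambda^{-1}y$. In particular, uniformly on $E_\rho$,

$$\|Gu\|\to1/t,\qquad\|G^{-\top}v\|\to1/t\qquad(\rho\to0).\tag{16}$$

A direct computation gives

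$$U+\tilde x-\tfrac12\|\tilde x\|^2V=\big(1+\tfrac12\|\tilde x\|^2\big)U(\omega'),\qquad
\omega'=\frac{(1-\frac12\|\tilde x\|^2)\omega+\tilde x}{1+\frac12\|\tilde x\|^2}\in S .$$

Here $\omega'=\omega+\tilde x+O(\rho^2)$. The same identity with $U$ and $V$ exchanged defines $\omega''=\omega+\tilde y+O(\rho^2)$.

Let $\mathcal E$ bound $|t^2X-\frac12\|\tilde x\|^2|$ and $|t^2Y-\frac12\|\tilde y\|^2|$ on $E_\rho$. Take the first vector of (15) from one copy and the second from another. Since $\langle U(\omega'),V(\omega'')\rangle=-\frac12\|\omega'-\omega''\|^2$, for small $\rho$ their inner product is at most

$$-\tfrac12\|\omega'-\omega''\|^2+3\mathcal E.\tag{17}$$

Call a family of copies *compatible* if all feature–classifier inner products between distinct copies are negative.

*Step 3: counting copies.* Let $\Omega\subset S$ be open and nonempty, and let $\theta>0$ satisfy $|\Omega|>\theta|S|t^ma(z_0)$. We claim that, for a suitable $\Lambda$ and all small $\rho$, there are $N$ compatible copies with sites in $\Omega$ and

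$$N\,\pi(E_\rho)>\theta.\tag{18}$$

At a singular point, take $\Lambda=I$. Then $\tilde x,\tilde y=O(\rho)$ and $\mathcal E=O(\rho^2)$. By (17), sites separated by a large constant times $\rho$ give compatible copies. The number of such sites can be of order $\rho^{-m}$, so (18) holds.

At a regular point, put $\Delta=(A(I-A))^{1/2}$, with eigenvalues $\Delta_i$. Take

$$\Lambda=(I-A+\delta I)^{1/2}(A+\delta I)^{-1/2}.$$

As $\delta\to0$, both $\Lambda A$ and $\Lambda^{-1}(I-A)$ tend to $\Delta$. This includes eigenvalues $0$ and $1$ of $A$. Given $\varepsilon\in(0,\frac14)$, Lemma B.1 lets us fix $\delta$ so that, for small $\rho$,

$$\|\tilde x-tO\Delta\xi\|\le\varepsilon^2\rho,\qquad\|\tilde y-tO\Delta\xi\|\le\varepsilon^2\rho,\qquad\mathcal E\le\varepsilon^2\rho^2 .$$

The points $\omega',\omega''$ of a copy then lie within $2\varepsilon^2\rho$ of the tangent box $\omega+tO\Delta[-\rho,\rho]^m$. If two boxes are at distance at least $4\varepsilon\rho$, then (17) is at most $-\frac92\varepsilon^2\rho^2+3\varepsilon^2\rho^2<0$.

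Cover all but an arbitrarily small part of $\Omega$ by finitely many disjoint closed charts that are nearly isometric. In each chart, place boxes along a rectangular grid with gaps $5\varepsilon\rho$. This gives

$$N\ge\frac{(1-o(1))\,|\Omega|}{\prod_i(2t\Delta_i+5\varepsilon)\rho},\qquad\text{so}\qquad
\liminf_{\rho\to0}N\pi(E_\rho)\ge\frac{|\Omega|\,p(z_0)}{\prod_i(t\Delta_i+\frac52\varepsilon)},$$

where each of the $m$ factors in the first product includes $\rho$. As $\varepsilon\to0$, the last expression tends to $|\Omega|/(|S|t^ma(z_0))$, read as $\infty$ if $a(z_0)=0$. This proves (18).

*Step 4: a better configuration.* Suppose that finitely many $z_i\in\Sigma_0$, $t_i>0$ and weights $\theta_i>0$ with sum $1$ satisfy

$$\sum_i\theta_it_i^ma(z_i)<1,\qquad\sum_i\theta_i\big[c(z_i)+(t_i^{-2}-1)q(z_i)\big]<1.\tag{19}$$

Choose open sets $\Omega_i\subset S$ with disjoint closures and $|\Omega_i|>\theta_i|S|t_i^ma(z_i)$. Step 3 gives $N_i$ copies of the patch $E^i_\rho$ around $z_i$. For small $\rho$, copies in different $\Omega_i$ are also compatible, because their sites are a fixed distance apart.

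Let $\varepsilon'>0$ be small compared with the slack in (19). Fix $\rho$ so small that the averages of $c,q$ over $E^i_\rho$ are within $\varepsilon'$ of $c(z_i),q(z_i)$, and the squared norms in (16) are less than $t_i^{-2}+\varepsilon'$. The maps $G$ now form a finite family that does not depend on $K$.

By compactness, there are $\eta>0$ and open neighborhoods $\mathcal O_i$ of $\{(u(z),v(z)):z\in E^i_\rho\}$ with two properties. The norm bounds persist on them, and inner products between distinct copies are at most $-\eta$. Define

$$I_i=\{k:\ (u_k,v_k)\in\mathcal O_i,\ \ c_k<M\varphi,\ \ \|h_k\|,\|w_k\|>R/M\}.$$

Choose $\mathcal O_i$ small and $M$ large, so that the defining sets have null boundary for the limit law. For large $K$, weak convergence and (18) give $N_i|I_i|\ge\theta_iK+1$. Moreover, the averages of $c_k/\varphi$ and $q_k/\varphi$ over $I_i$ are within $2\varepsilon'$ of $c(z_i)$ and $q(z_i)$.

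For each of the $N_i$ maps $G$ and each $k\in I_i$, create the class $(G^{-\top}w_k,\,Gh_k,\,b_k)$. There are $O(K)$ new classes. Scores within a copy are the original scores. Scores between distinct copies are at most $-\eta R^2/M^2+\sqrt{2M}B$. By (9), they add $o(\varphi)$ to the loss of each class. So a new class coming from $k\in I_i$ costs at most

$$c_k+(t_i^{-2}-1+\varepsilon')q_k+o(\varphi).$$

Choose integers $K_i$ with sum $K$ and $|K_i-\theta_iK|\le1$. Keep the $K_i$ cheapest new classes of type $i$, and delete the others. The average cost of these $K$ classes is at most

$$\varphi\Big(\sum_i\theta_i\big[c(z_i)+(t_i^{-2}-1)q(z_i)\big]+O(\varepsilon')+o(1)\Big)<\varphi .$$

This contradicts the definition of $\varphi$.

*Step 5: the case $Q\to1$.* Now $B=o(\gamma)$. In Step 4, also set the new biases to zero and multiply the new features by $1+\varepsilon'$. By (5), every margin within a copy grows by at least $\varepsilon'\gamma/4$ for large $K$. Since $\frac12\exp(-s)\le\ell(s)\le\exp(-s)$ for $s\ge0$, each new class has loss $o(\varphi)$. Its cost is then at most $(t_i^{-2}+O(\varepsilon'))q_k+o(\varphi)$. The same contradiction follows with $q$ in place of $c$. ∎

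## C. Proof of Theorem 3.3

Let $W$ have rows $w_j^\top$, let $H$ have columns $h_k$, and put $Z=WH$. We use the standard inequality $\frac12(\|W\|_F^2+\|H\|_F^2)\ge\|Z\|_*$. Since $d\ge K$, equality is attainable for every $Z$. It forces

$$WW^\top=(ZZ^\top)^{1/2},\qquad H^\top H=(Z^\top Z)^{1/2}.$$

Replacing the norm terms of (1) by $\mu\|Z\|_*$ gives a strictly convex function of $(Z,b)$. It is invariant under relabeling the classes. Its unique minimizer therefore has $b=b^\star\mathbf1$ and

$$Z=\alpha\Pi-\beta(I-\Pi),\qquad\Pi=I-\tfrac1K\mathbf1\mathbf1^\top .$$

The diagonal and off-diagonal entries are $z_+=\alpha-(\alpha+\beta)/K$ and $z_-=-(\alpha+\beta)/K$. The objective becomes

$$K\ell(z_+-b^\star)+K(K-1)\ell(b^\star-z_-)+\mu\big((K-1)|\alpha|+|\beta|\big)+\tfrac12K\nu(b^\star)^2 .$$

Put $g_+=(1+\exp(z_+-b^\star))^{-1}$ and $g_-=(1+\exp(b^\star-z_-))^{-1}$. The necessary and sufficient optimality conditions are

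$$g_++g_-\in\mu\,\partial|\alpha|,\qquad(K-1)g_--g_+=\nu b^\star\in\mu\,\partial|\beta|.\tag{20}$$

Positivity of $g_\pm$ excludes $\alpha<0$. If $\alpha=0$, then $g_++g_-=1>\mu$, which is impossible. So $\alpha>0$ and $g_++g_-=\mu$. Then $\beta<0$ would give $g_-=0$, so $\beta\ge0$.

Both Gram matrices now equal $\alpha\Pi+\beta(I-\Pi)$. Together with $Z$, they determine the vectors up to an orthogonal map. This gives the stated form, with $r^2=\beta/K$.

If $\beta>0$, then (20) gives $g_-=2\lambda$, $g_+=(K-2)\lambda$ and $b^\star=\lambda/\lambda_b$. This is (4). Moreover,

$$\beta=-z_+-(K-1)z_-=(K-1)t_--t_+-K\lambda/\lambda_b,$$

so (3) holds.

Conversely, suppose (3) holds. The values in (4) give $\beta>0$. They also give $\alpha=t_++t_->0$, because $K\lambda<1$. They satisfy (20), so they are optimal. ∎
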